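# Margin-based generalization with input noise: removing the input dimension and the weight norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choe, Koh and Lee bounded the error of a ReLU network on inputs with small Gaussian noise, at an extra cost proportional to the input dimension $n$ times a product of weight norms. We show that this cost is unnecessary and that noise can lower the complexity. For inputs of norm at most $B$, a rotation-invariant noise $u$ can be generated exactly so that each noisy input lies, with high probability, in a shared random subspace of dimension about $nB^2/\|u\|^2$. Every class of classifiers therefore generalizes as if this were its input dimension. For ReLU networks with noise $\mathcal N(0,\sigma^2I)$, the resulting bound contains no weight norm and no margin, and has $\min\{n,B^2/\sigma^2\}$ in place of $n$. For deep networks of equal widths we determine the worst-case generalization gap up to absolute constants, over a wide range of parameters. We also extend the spectrally-normalized margin bound to every additive noise, with a complexity term that does not depend on the noise.

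## 1. Introduction

A trained classifier often has to work on corrupted inputs, so it is natural to ask how many samples are needed to certify its error under noise. Choe, Koh and Lee [6, Theorem 3.3] studied this question for ReLU networks $f_{\mathbf w}$ of depth $d$ and width $h$, with inputs in the ball of radius $B$ in $\mathbb R^n$. For a sample of size $m$, they bound the error under Gaussian input noise by

$$
\hat L_\gamma(f_{\mathbf w})+O\left(\sqrt{\frac{B^2d^2(h\ln dh+n)M+\ln\frac{dm}{\delta}}{m\gamma^2}}\right), \tag{1}
$$

where $\hat L_\gamma$ is the empirical margin loss and

$$
\Lambda=\prod_{i=1}^d\|W_i\|_2,\qquad M=\Lambda^2\sum_{i=1}^d\frac{\|W_i\|_F^2}{\|W_i\|_2^2}.
$$

We have restored the square on $\|W_i\|_F$, which their computation produces. Their equations (9) and (11) tie the noise level to

$$
\sigma=\frac{\gamma}{4e\Lambda(\sqrt{2h\ln 8dh}+2\sqrt n)}, \tag{2}
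$$

so the noise is typically too short to overcome the margin in any direction.

The proof of (1) follows the PAC-Bayesian margin analysis of Langford and Shawe-Taylor [11], McAllester [14] and Neyshabur et al. [15]. Other bounds are available without noise. Bartlett et al. [2] use $(2,1)$-norms, Golowich et al. [10] use products of Frobenius norms, and Shamir [16] recently obtained a width-free bound in terms of $\Lambda$ and stable ranks. All of these contain a product of norms, and applying them directly to noisy inputs replaces $B^2$ by about $B^2+n\sigma^2$. The VC bounds of [3, 4] contain no norms, but they count every first-layer weight and so grow linearly in $n$.

Noise is known to help in some settings. For linear classifiers, a bound of order $B/(\sigma\sqrt m)$ follows from the method of [11]. Fathollah Pour and Ashtiani [8] give norm-free bounds, which count all the weights, for sigmoid networks with noisy hidden units. Chandrasekaran et al. [5] use the error under Gaussian input noise as a benchmark for learning. They obtain dimension-free sample sizes for concepts of low intrinsic dimension and bounded Gaussian surface area, exponential in a power of $B/\sigma$.

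Our main result, Theorem 3.4, bounds the noisy error by the noise-averaged empirical margin loss plus $C\sqrt{(D+\ln(2/\delta))/m}$, at every noise level. Let $h_1$ be the first hidden width and $P$ the number of weights above the first layer. For Gaussian noise one may take

$$
D=d\ln(dh)\left(h_1\min\{n,B^2/\sigma^2\}+P\right).
$$

This is bounded independently of both the input dimension and the weights, and it needs no margin. To our knowledge, no earlier bound for ReLU networks has these properties with polynomial dependence on $B/\sigma$. For example, with one hidden layer and two classes, the complexity is $O(h(1+B^2/\sigma^2)\ln h)$, whereas the VC bound gives $O(hn\ln h)$.

The theorem allows two other choices of $D$. One refines the Gaussian case and leads to matching upper and lower bounds (Theorem 3.7). The other is norm-based, holds for every noise law, and never exceeds a constant times the complexity in (1).

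### 1.1. Preliminaries

Let $n\ge3$ and $\mathcal X=\{x\in\mathbb R^n:\|x\|\le B\}$. The sample consists of $m$ independent draws from a distribution $\mathcal D$ on $\mathcal X\times[k]$, where $k\ge2$. We write $\mathbb E_{\mathcal D}$ and $\hat{\mathbb E}$ for the true and empirical means. The letters $C,c$ denote positive absolute constants. Suprema are assumed measurable, as they are for the parametric classes considered here.

**Margin loss under noise.** For $v\in\mathbb R^k$ put $\operatorname{mg}(v,y)=v_y-\max_{i\ne y}v_i$. For $f:\mathbb R^n\to\mathbb R^k$ and a noise law $\nu$, define

$$
L^\nu_\gamma(f)=\mathbb E_{\mathcal D}\Pr_{u\sim\nu}[\operatorname{mg}(f(x+u),y)\le\gamma].
$$

The empirical version $\hat L^\nu_\gamma$ uses $\hat{\mathbb E}$, and we omit $\nu$ when there is no noise. After training, one fresh noise vector per sample point estimates $\hat L_\gamma^\nu(f)$ to accuracy $O(m^{-1/2})$, by Hoeffding's inequality.

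**Standard tools.** We use the following facts [12, 17].

**(F1)** Suppose a class of $\{0,1\}$-valued functions has VC dimension at most $V$, where $V\ge1$, on a set $A$ of probability $\pi$. Then
$$\mathbb E\sup_\ell|(\mathbb E_{\mathcal D}-\hat{\mathbb E})(\ell 1_A)|\le C\sqrt{V\pi/m}.$$
This follows by symmetrization and the VC entropy bound, applied to the sample points in $A$.

**(F2)** If changing one sample point changes $\Phi$ by at most $1/m$, then $\mathbb Ee^{t(\Phi-\mathbb E\Phi)}\le e^{t^2/(8m)}$. Hence $\Phi\le\mathbb E\Phi+\sqrt{\ln(1/\delta)/(2m)}$ with probability at least $1-\delta$.

**(F3)** For probability measures $Q,\Pi$ and bounded $g$, we have $\mathbb E_Qg\le KL(Q\|\Pi)+\ln\mathbb E_\Pi e^g$.

**(F4)** If $t$ is uniform on the unit sphere of $\mathbb R^n$, then $\Pr[|t_1|>s]\le2e^{-ns^2/2}$. Also $\Pr[t_1^2+\dots+t_p^2<p/(2n)]\le e^{-p/11}$ for $p<n$ [7].

**(F5)** (Dual Sudakov inequality.) For a seminorm $|\cdot|$ on a Euclidean space, the ball of radius $r$ has an $\epsilon$-net of size at most $\exp(Cr^2(\mathbb E|G|)^2/\epsilon^2)$, where $G$ is standard Gaussian.

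### 1.2. Outline of the paper

Section 2 proves the dimension reduction for general classes and applies it to linear and polynomial classifiers. Section 3 proves the main theorem for neural networks, gives lower bounds, and compares random with adversarial noise.

## 2. General and binary classification

Let $\mathcal F$ be any class of functions $\mathbb R^n\to\mathbb R^k$, and put

$$
\ell_f(z,y)=1[\operatorname{mg}(f(z),y)\le0],\qquad \Delta_\nu(\mathcal F)=\sup_{f\in\mathcal F}|L_0^\nu(f)-\hat L_0^\nu(f)|.
$$

Let $V(p)\ge1$ bound the VC dimension of $\{\ell_f\}$ on $E\times[k]$, for every linear subspace $E$ of dimension at most $p$. The classical bound on $\Delta_\nu$ involves $V(n)$. We show that much smaller values of $p$ suffice.

### 2.1. Generalization bound with input noise

**The input noise.** In this section $\nu$ is rotation invariant, so it is a mixture of uniform laws on spheres. For a radius $\rho\ge0$ put

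$$
p_\rho=128\left\lceil n\min\{1,B^2/\rho^2\}\right\rceil,
$$

where the minimum is $1$ if $\rho=0$.

Both $L_0^\nu$ and $\hat L_0^\nu$ depend only on the law of $x+u$ for each separate $x$. We may therefore couple the noises at different inputs in any way we like. Representing a Gaussian vector inside a random subspace is an idea used by Ghazi et al. [9] to reduce the dimension of polynomials. The next lemma produces a prescribed center $x$ exactly, using the same subspaces for all $x$.

**Lemma 2.1.** *Let $u$ be uniform on the sphere of radius $\rho$. There are a random element $\omega$, subspaces $E_1(\omega)\subset E_2(\omega)\subset\cdots$ with $\dim E_p=\min\{p,n\}$, and maps $z_\omega:\mathcal X\to\mathbb R^n$ such that, for every $x\in\mathcal X$:*

1. *$z_\omega(x)$ has the same law as $x+u$;*
2. *$\Pr[z_\omega(x)\notin E_{jp_\rho}]\le3e^{-2j}$ for all integers $j\ge1$.*

*Proof.* Let $\omega=(O,u)$, where $O$ is a Haar orthogonal matrix independent of $u$. Let $E_p$ be the span of the first $\min\{p,n\}$ columns of $O$.

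Fix $x$, and let $\bar x=x/\|x\|$, with $\bar x=e_1$ if $x=0$. Put

$$
v=x+u,\qquad \tau=\langle v,\bar x\rangle/\|v\|,\qquad t=O^{\mathsf T}\bar x,
$$

with $\tau=0$ if $v=0$. The vector $t$ is uniform on the unit sphere. Let $N\le n$ be the least $p\ge2$ with $t_1^2+\dots+t_p^2\ge\tau^2$, and let $t'=(t_1,\dots,t_N,0,\dots,0)$. Define

$$
\alpha=\frac{\tau\,t'}{\|t'\|^2}+\sqrt{1-\frac{\tau^2}{\|t'\|^2}}\;\frac{(-t_2,t_1,0,\dots,0)}{\sqrt{t_1^2+t_2^2}},\qquad z_\omega(x)=\|v\|\,O\alpha .
$$

On the null event $t_1=t_2=0$, set $z_\omega(x)=0$. Otherwise $\alpha$ is a unit vector, supported on the first $N$ coordinates, with $\langle\alpha,t\rangle=\tau$. Thus

$$
z_\omega(x)\in E_N,\qquad \|z_\omega(x)\|=\|v\|,\qquad \langle z_\omega(x),\bar x\rangle=\langle v,\bar x\rangle. \tag{3}
$$

Let $\mathcal G$ be the group of orthogonal maps that fix $\bar x$. For $T\in\mathcal G$, replacing $O$ by $TO$ preserves the law of $\omega$, leaves $t$ and $\alpha$ unchanged, and replaces $z_\omega(x)$ by $Tz_\omega(x)$. So the law of $z_\omega(x)$ is $\mathcal G$-invariant, as is the law of $v$. By (3), the two vectors lie in the same $\mathcal G$-orbit almost surely. Averaging over $\mathcal G$ shows that their laws coincide. This proves (1) of the lemma.

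For the second claim, let $p=jp_\rho$. We may assume $p<n$. Then $128nB^2/\rho^2\le p<n$, so $\|v\|\ge\rho/2$. With $s=\langle u,\bar x\rangle/\rho$,

$$
\tau^2\le4(B/\rho+|s|)^2\le\frac{p}{16n}+8s^2.
$$

Hence $N>p$ forces either $s^2>p/(32n)$ or $t_1^2+\dots+t_p^2<p/(2n)$. By (F4) and $p\ge128j$, this has probability at most $2e^{-p/64}+e^{-p/11}\le3e^{-2j}$. □

**Theorem 2.2.** *For every class $\mathcal F$, every $\mathcal D$ and every rotation-invariant $\nu$,*

$$
\mathbb E\Delta_\nu(\mathcal F)\le\frac{C}{\sqrt m}\;\mathbb E_{u\sim\nu}\sum_{j\ge1}e^{-j}\sqrt{V(jp_{\|u\|})}.
$$

*Proof.* Since $\Delta_\nu$ is convex in $\nu$, it suffices to treat a sphere of radius $\rho$. Take $\omega$ from Lemma 2.1, independent of the sample. The equality of laws gives

$$
\Delta_\nu(\mathcal F)\le\mathbb E_\omega\sup_f\left|(\mathbb E_{\mathcal D}-\hat{\mathbb E})\,\ell_f(z_\omega(x),y)\right|.
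$$

Fix $\omega$. Partition $\mathcal X$ into sets $A_j$ according to the least $j\ge1$ with $z_\omega(x)\in E_{jp_\rho}$, and let $\pi_j(\omega)$ be their probabilities under $\mathcal D$. On $A_j\times[k]$, the functions $\ell_f(z_\omega(x),y)$ have VC dimension at most $V(jp_\rho)$. By (F1), the expectation of the supremum over the sample is at most

$$
C\sum_{j\ge1}\sqrt{V(jp_\rho)\pi_j(\omega)/m}.
$$

Lemma 2.1 and Fubini's theorem give $\mathbb E_\omega\pi_j\le3e^{-2(j-1)}$. Jensen's inequality completes the proof. □

**Corollary 2.3.** *For binary classification by signs of polynomials of degree at most $q$, and $\nu=\mathcal N(0,\sigma^2I)$,*

$$
\mathbb E\Delta_\nu\le C_q(1+B/\sigma)^q/\sqrt m,
$$

*where $C_q$ depends only on $q$.*

*Proof.* With labels $\pm1$, the functions $yf(z)$ on $E\times\{\pm1\}$ form a linear space of dimension at most $(p+1)^q$. We may therefore take $V(p)=(p+1)^q$. If $n<4q$, then $p_\rho\le512q$. If $n\ge4q$, then

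$$
\mathbb E\left(n\sigma^2/\|u\|^2\right)^q=\prod_{i=1}^q\frac{n}{n-2i}\le2^q.
$$

In both cases Theorem 2.2 gives the claim. □

For $q=1$ this recovers the known rate for linear classifiers.

## 3. Neural networks for multi-class classification

Let $\phi$ be the ReLU, let $d\ge2$, and consider

$$
f_{\mathbf w}(x)=W_d\,\phi(\cdots\phi(W_1x+b_1)\cdots)+b_d .
$$

The biases are arbitrary, and setting them to zero gives the networks of [6]. The widths $h_1,\dots,h_d=k$ are fixed. Put $h=\max_ih_i$ and $P=\sum_{i=2}^dh_ih_{i-1}$.

**Effective dimension.** For rotation-invariant noise define

$$
n_\nu=n\,\mathbb E_{u\sim\nu}\min\{1,B^2/\|u\|^2\}.
$$

For $\nu=\mathcal N(0,\sigma^2I)$ define also

$$
n_\sigma=\min\{n,B^2/\sigma^2\},\qquad \kappa=\frac n2\ln\left(1+\frac{B^2}{n\sigma^2}\right)\le\frac{B^2}{2\sigma^2}.
$$

In this case $n_\nu\le3n_\sigma$, because $\mathbb E\|u\|^{-2}=1/((n-2)\sigma^2)$.

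**Spectral complexity.** Let $\|W\|_{2,1}$ be the sum of the lengths of the rows of $W$, and let $\lambda=\min\{n+h,\ln2m\}$. When $\Lambda>0$, put

$$
c_i=\frac{\|W_i\|_{2,1}^2+\lambda\|W_i\|_F^2}{\|W_i\|_2^2}\ge1,\qquad R^2=\Lambda^2\Big(\sum_{i=1}^dc_i^{1/3}\Big)^3.
$$

Up to a factor $\sqrt{1+\lambda}$, the quantity $R$ is the spectral complexity of [2] with zero reference matrices. Hölder's inequality and $\|W_i\|_{2,1}^2\le h\|W_i\|_F^2$ give

$$
R^2\le d^2(h+\lambda)M. \tag{4}
$$

### 3.1. Generalization bounds with input noise

We need three lemmas. The first is the counting argument of [3, 4], written for $k$ classes.

**Lemma 3.1.** *For these networks one may take $V(p)=Cd\ln(dh)(h_1p+P)$.*

*Proof.* On a subspace of dimension at most $p$, the network is described by $A=h_1p+3P$ real parameters, including biases. By [1, Theorem 8.3], any $N\ge A$ polynomials of degree at most $d$ in $A$ variables have at most $2(2eNd/A)^A$ sign patterns.

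Fix $J\ge A$ labelled points. Once the activation patterns of the earlier layers are fixed, the preactivations of the next layer are at most $Jh$ polynomials of degree at most $d$ in the parameters. The same holds in the last layer for the differences between the correct score and the other scores. Shattering therefore requires

$$
2^J\le\left(2(2eJhd/A)^A\right)^d,
$$

which implies $J\le CAd\ln(dh)$. □

The second lemma exchanges Gaussian input noise for noise in the first-layer weights. This extends the linear argument of [11]. The exchange is exact, so no perturbation estimate is needed.

**Lemma 3.2.** *Let $\nu=\mathcal N(0,\sigma^2I)$. With probability at least $1-\delta$, the class of all networks satisfies*

$$
\Delta_\nu\le C\sqrt{\frac{d\ln(dh)(h_1^2+P)}m}+\sqrt{\frac{h_1\kappa+\ln(1/\delta)}{2m}}.
$$

*Proof.* Let $r=\min\{h_1,n\}$. Every network has the form $g(Ux)$, where $U$ is an $r\times n$ matrix with orthonormal rows and $g$ is a network with $r$ inputs. For $Z\in\mathbb R^{r\times n}$ and $\xi\in\mathbb R^r$, put

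$$
\Psi(x)=Zx+\sigma\sqrt{1-\|x\|^2/B^2}\;\xi,\qquad \Phi(Z,\xi)=\sup_g\left|(\mathbb E_{\mathcal D}-\hat{\mathbb E})\ell_g(\Psi(x),y)\right|.
$$

Let $s=\sigma^2/B^2$. Under the posterior $Q_U$, the entries of $Z-U$ are independent $\mathcal N(0,s)$ variables. Under the prior $\Pi$, the entries of $Z$ are independent $\mathcal N(0,s+1/n)$ variables. Under both, $\xi$ is an independent standard Gaussian vector.

Under $Q_U$, the vector $\Psi(x)$ has law $\mathcal N(Ux,\sigma^2I)$, which is the law of $U(x+u)$. So the gap of the network $g(U\cdot)$ is at most $\mathbb E_{Q_U}\Phi$. Since $\|U\|_F^2=r$,

$$
KL(Q_U\|\Pi)=\frac12\left(\frac{rns+r}{s+1/n}-rn+rn\ln\frac{s+1/n}{s}\right)=r\kappa .
$$

Let $a$ be the first term in the claimed bound. For fixed $(Z,\xi)$, (F1) and Lemma 3.1 give $\mathbb E\Phi\le a$. Fix $t>0$. By (F2) and Markov's inequality, with probability at least $1-\delta$,

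$$
\mathbb E_\Pi e^{t(\Phi-a)}\le e^{t^2/(8m)}/\delta .
$$

On this event, (F3) gives

$$
\mathbb E_{Q_U}\Phi\le a+\frac{r\kappa+\ln(1/\delta)}t+\frac t{8m}
$$

for all $U$. Take $t=\sqrt{8m(r\kappa+\ln(1/\delta))}$. □

The third lemma shows that arbitrary shifts of the activations cost nothing in the order of a norm-based cover.

**Lemma 3.3.** *Let $z_1,\dots,z_{2m}$ lie in the unit ball of $\mathbb R^{n'}$, where $n'\le n+h$. Let $q\in\mathbb N$ and $\epsilon>0$. Consider all maps*

$$
T(z)=\phi(Wz+\beta)-\phi(\beta)
$$

*of a given output dimension, where $\beta$ is arbitrary, the rows $w_j$ of $W$ have nonincreasing lengths, and $\|W\|_{2,1}^2+\lambda\|W\|_F^2\le q\epsilon^2$. The tuples $(T(z_s))_{s\le2m}$ have a $3\epsilon$-net of size at most $e^{Cq}$ for the norm $\max_s\|\cdot\|$.*

*Proof.* Let $\eta=\epsilon/\sqrt q$, so that $\sum_j\|w_j\|\le q\eta$. Rows with $j>q$ have length at most $\eta$, and their squared lengths sum to at most $q\eta^2=\epsilon^2$. Since $|T(z)_j|\le\|w_j\|$, setting these coordinates to zero costs at most $\epsilon$. We may now assume that there are at most $q$ rows.

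Clipping $\beta_j$ to $[-\|w_j\|,\|w_j\|]$ does not change $T$ on the unit ball. Round the clipped values toward zero to multiples of $\eta$. Each $T(z)_j$ is 1-Lipschitz in $\beta_j$, so this costs at most $\sqrt q\,\eta=\epsilon$. The rounded vector divided by $\eta$ is an integer vector of $\ell_1$-norm at most $q$, so it has at most $8^q$ possible values.

It remains to approximate $(Wz_s)_s$ within $\epsilon$. Put $a_j=\eta(\lfloor\|w_j\|/\eta\rfloor+1)$. Since $\sum_ja_j\le2q\eta$, there are at most $4^q$ possible vectors $(a_j)$. Fix one, and let $A$ be diagonal with $A_{jj}^2=\min\{a_j,q\eta/\lambda\}$. Then

$$
\|A^{-1}W\|_F^2\le\sum_j\|w_j\|+\frac{\lambda\|W\|_F^2}{q\eta}\le2q\eta .
$$

Consider the seminorm $|Y|=\max_s\|AYz_s\|$. For a standard Gaussian matrix $G$, Chevet's inequality and Gaussian concentration give

$$
\mathbb E|G|\le\|A\|_F+\|A\|_2\min\{\sqrt{n'},\sqrt{2\ln2m}\}\le2\sqrt{2q\eta}.
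$$

By (F5), the matrices $A^{-1}W$ have an $\epsilon$-net for this seminorm of logarithmic size at most $Cq^2\eta^2/\epsilon^2=Cq$. □

We can now prove the main theorem.

**Theorem 3.4.** *Fix the architecture, $\mathcal D$ and a noise law $\nu$. With probability at least $1-\delta$, every network and every $0\le\gamma\le B\Lambda$ satisfy*

$$
L_0^\nu(f_{\mathbf w})\le\hat L^\nu_\gamma(f_{\mathbf w})+C\sqrt{\frac{D+\ln(2/\delta)}m}, \tag{5}
$$

*where $D$ is the smallest applicable quantity among*

$$
\begin{aligned}
D_1&=d\ln(dh)\,(h_1n_\nu+P)&&\text{if }\nu\text{ is rotation invariant},\\
D_2&=h_1\kappa+d\ln(dh)\,(h_1^2+P)&&\text{if }\nu=\mathcal N(0,\sigma^2I),\\
D_3&=B^2R^2/\gamma^2+k\ln k&&\text{if }\gamma>0,\text{ for any }\nu.
\end{aligned}
$$

*The bound with $D_3$ holds for all noise laws simultaneously.*

*Proof.* It suffices to prove the three bounds separately and take a union bound. For $D_1$, insert Lemma 3.1 into Theorem 2.2. Since $\mathbb Ep_{\|u\|}\le128(1+n_\nu)$ and $h_1\le P$, Jensen's inequality gives $\mathbb E\Delta_\nu\le C\sqrt{D_1/m}$. Now apply (F2) and $\hat L_0^\nu\le\hat L_\gamma^\nu$. For $D_2$, use Lemma 3.2.

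For $D_3$, observe that $f_{\mathbf w}(\cdot+u)$ is a network with the same matrices and a different first bias. It therefore suffices to prove (5) without noise, uniformly over all biases, and then integrate over $u$. We cover layer by layer as in [2], and use the double-sample argument of [1, Chapter 10].

*Step 1: normalization.* Permute the hidden units so that the rows of each hidden layer have nonincreasing lengths. Do the same for the outputs, recording one of $k!$ permutations. Let $z^0=x/B$. Let $z^i$ be the output of layer $i$ at $x$ minus its output at $0$, divided by $B\prod_{j\le i}\|W_j\|_2$.

Then $z^i=T_i(z^{i-1})$, where $T_i$ has the form in Lemma 3.3 with matrix $W_i/\|W_i\|_2$. For the linear last layer, take $\beta$ large. Each $T_i$ is 1-Lipschitz and fixes $0$, so $\|z^i\|\le1$. Moreover,

$$
f_{\mathbf w}(x)/(B\Lambda)=z^d+o,\qquad o=f_{\mathbf w}(0)/(B\Lambda).
$$

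Subtract a constant from all entries of $o$ so that $\max_io_i=0$, and then raise the entries below $-4$ to $-4$. A raised class has score at most $-3$ both before and after the change, while a class with $o_i=0$ has score at least $-1$. Hence the events $\operatorname{mg}(z^d+o,y)\le t$ are unchanged for $t\in[0,1]$.

*Step 2: the cover.* Put $\theta=\gamma/(B\Lambda)\le1$ and $S=\sum_ic_i^{1/3}$, and let

$$
p_i=\left\lceil\frac{16S}{\theta c_i^{1/3}}\right\rceil,\qquad q_i=\lceil c_ip_i^2\rceil,\qquad Q=\sum_iq_i,\qquad \varepsilon=4\sum_i\frac1{p_i}.
$$

Then $p_i\le q_i$, $\varepsilon\le\theta/4$, and $Q\le CS^3/\theta^2=CB^2R^2/\gamma^2$.

Fix $2m$ labelled points and a value of $Q$. There are at most $4^Q$ choices of the sequences $(p_i)$ and $(q_i)$. For each choice, apply Lemma 3.3 successively with $q=q_i$ and $\epsilon=1/p_i$, projecting the approximations onto the unit ball after each layer. The errors add, so at most $e^{CQ}$ tuples approximate $z^d$ within $3\sum_i1/p_i$ at all $2m$ points. Round $o$ to multiples of $1/p_d$, which gives at most $(4Q+1)^k$ possibilities.

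The resulting scores are accurate to $\varepsilon$ in each coordinate, so their margins are accurate to $2\varepsilon$. Let $v_s$ indicate that the approximate margin at point $s$ is at most $2\varepsilon$. Then

$$
1[\operatorname{mg}(f_{\mathbf w}(x_s),y_s)\le0]\le v_s\le1[\operatorname{mg}(f_{\mathbf w}(x_s),y_s)\le\gamma]. \tag{6}
$$

Since $k\ln(4Q+1)\le5Q+k\ln k$, there are at most $e^{C(Q+k\ln k)}$ vectors $v$.

*Step 3: symmetrization.* Let $\Phi_Q$ be the supremum of $L_0(f_{\mathbf w})-\hat L_\gamma(f_{\mathbf w})$ over the pairs $(\mathbf w,\gamma)$ with this value of $Q$. Replace $L_0$ by its empirical value on an independent second sample, and swap corresponding points using independent random signs $\zeta_s$. By (6) and the maximal inequality for finitely many sub-Gaussian variables,

$$
\mathbb E\Phi_Q\le\mathbb E\max_v\frac1m\sum_{s=1}^m\zeta_s(v_{m+s}-v_s)\le C\sqrt{\frac{Q+k\ln k}m}.
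$$

Apply (F2) with failure probability $2^{-Q}\delta$, and take a union bound over $Q\ge1$. □

For a direct comparison with (1), we pass to the noiseless empirical loss.

**Corollary 3.5.** *Let $\nu=\mathcal N(0,\sigma^2I)$. With probability at least $1-\delta$, every network and every $0<\gamma\le2B\Lambda$ satisfy*

$$
L_0^\nu(f_{\mathbf w})\le\hat L_\gamma(f_{\mathbf w})+\exp\left(-\frac12\Big(\frac{\gamma}{3\sigma\Lambda}-\frac{\|W_1\|_F}{\|W_1\|_2}\Big)_+^2\right)+C\sqrt{\frac{\min\{D_1,D_2,D_3\}+\ln(2/\delta)}m}.
$$

*Proof.* Apply Theorem 3.4 with $\gamma/2$. The noise changes a margin by at most $\sqrt2\,\sigma\Lambda Y$, where $Y=\|W_1u\|/(\sigma\|W_1\|_2)$. Thus

$$
\hat L^\nu_{\gamma/2}\le\hat L_\gamma+\Pr[Y>\gamma/(3\sigma\Lambda)].
$$

The variable $Y$ is a 1-Lipschitz function of a standard Gaussian vector, and its mean is at most $\|W_1\|_F/\|W_1\|_2$. Gaussian concentration finishes the proof. □

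By (4), we have $D_3\le CB^2d^2(h\ln dh+n)M/\gamma^2$ in this range of $\gamma$. For larger $\gamma$, a network without biases has $\hat L_\gamma=1$, so (1) is vacuous.

At the noise level (2), the exponential term is at most $e^{-18(n+h)}$. Some term of this kind is also needed in (1): a point mass can have $\hat L_\gamma=0$ for every $m$ and still have positive error under Gaussian noise. The term stays below $m^{-1/2}$ up to the dimension-free level

$$
\sigma=\frac{\gamma}{3\Lambda\left(\|W_1\|_F/\|W_1\|_2+\sqrt{\ln m}\right)}.
$$

**Remark 3.6.** The width-free bound of [16, Theorem 1] also extends to arbitrary noise. It controls the Rademacher complexity of scalar bias-free networks of depth at least three, with given spectral and Frobenius norm bounds, for any fixed 1-Lipschitz activation $\psi$ with $\psi(0)=0$.

Let $(\beta_i)$ list every rational infinitely often. Choose integers $J_i$ so that the sets $\{t:1/i\le\sqrt{J_i}|t|\le i\}$ are disjoint. Put $\psi'(t)=1[\sqrt{J_i}\,t+\beta_i>0]$ on the $i$-th set and $\psi'=0$ elsewhere. Then $\sqrt{J_i}\,\psi(t/\sqrt{J_i})$ is within $1/i$ of $\phi(t+\beta_i)-\phi(\beta_i)$ on $[-i,i]$.

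Replacing a unit by $J_i$ copies, with incoming and outgoing weights divided by $\sqrt{J_i}$, changes neither norm. Hence the functions $f_{\mathbf w}(\cdot+u)-f_{\mathbf w}(u)$ lie in the closure of that class. They and their averages over $u$ therefore satisfy the same Rademacher bound.

### 3.2. Lower bounds

Let $k=2$, let every hidden width equal $h$, and let $\nu=\mathcal N(0,\sigma^2I)$. The worst-case gap is

$$
\Gamma=\sup_{\mathcal D}\;\mathbb E\sup_{\mathbf w}\left(L_0^\nu(f_{\mathbf w})-\hat L_0^\nu(f_{\mathbf w})\right).
$$

**Theorem 3.7.** *There is an absolute constant $C_0$ such that the following hold whenever $h\ge C_0$ and $n_\sigma\ge C_0\ln h$.*

*(a) If $d=2$, then*

$$
c\min\left\{1,\sqrt{hn_\sigma/m}\right\}\le\Gamma\le C\sqrt{hn_\sigma\ln h/m}.
$$

*(b) If $C_0\le d\le h$, then, up to absolute constant factors,*

$$
\Gamma\asymp\min\left\{1,\sqrt{\frac{h\min\{\kappa,\;nd\ln h\}+d^2h^2\ln h}{m}}\right\}.
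$$

*Proof.* The upper bounds follow from Theorem 3.4 with $\gamma=0$, using $D_1$ in (a) and $\min\{D_1,D_2\}$ in (b). For the lower bounds we adapt bit extraction [3, 4], with storage spread over many layers as in [13], so that it tolerates the noise. We use labels $\pm1$ and identify a network with the difference of its two scores.

*Step 1: shattering under noise.* Suppose there are $J$ inputs such that, for every labelling, some network classifies each noisy input correctly with probability greater than $3/4$. A small generic change of the output bias preserves this property and makes ties have probability zero.

Let $x$ be uniform on these inputs, and let $y$ be an independent uniform sign. Every network then has $L_0^\nu\ge1/2$. Let $S_j$ be the sum of the labels observed at input $j$. The network for the majority labels satisfies

$$
\hat L_0^\nu\le\frac12-\frac1{4m}\sum_j|S_j|.
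$$

With $\mu=m/J$, we have $\mathbb ES_j^2=\mu$ and $\mathbb ES_j^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|S_j|\ge\mu/\sqrt{1+3\mu}$. Therefore $\Gamma\ge c\min\{1,\sqrt{J/m}\}$, and it remains to construct large sets of such inputs.

*Step 2: addresses and data.* Rescale so that $B=3$. Use six blocks of $n_0=\lfloor n/6\rfloor$ coordinates, each holding a vector of norm at most one. Five blocks hold addresses and one holds data. Put $H=\lfloor h/20\rfloor$.

By (F4) and $n\ge C_0\ln h$, there are unit vectors $v_1,\dots,v_H\in\mathbb R^{n_0}$ with pairwise inner products at most $1/5$. An address $a$ is encoded by $v_a$. Outside an event of probability at most $10He^{-1/(200\sigma^2)}<1/16$, the noise in every address block has inner product at most $1/10$ in absolute value with every $v_{a'}$. Then the inner product $t_{a'}$ of a noisy block with $v_{a'}$ is at least $9/10$ if $a'=a$, and at most $3/10$ otherwise. So the first layer can compute

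$$
1[a=a']=\phi(5t_{a'}-2)-\phi(5t_{a'}-3).
$$

Let the data block hold a basis vector $e_a$, with $a\le n'\le n_0$, and let $z$ be the first $n'$ coordinates of its noisy version. Suppose that

$$
n'4^s\le A:=\frac1{128\sigma^2}. \tag{7}
$$

For any $\theta\in\{0,\dots,2^s-1\}^{n'}$, Chebyshev's inequality gives $|\theta\cdot z-\theta_a|\le1/4$ with probability at least $7/8$.

*Step 3: depth two.* Take $s=1$ and $n'=\min\{n_0,\lfloor A/4\rfloor\}\ge cn_\sigma$. The inputs consist of data $e_a$ and one address $r\le H$. Store their labels as bits $\theta^r_a$. The network

$$
-\frac12+\sum_{r'\le H}\left[\phi\big(K(t_{r'}-\tfrac12)+\theta^{r'}\cdot z\big)-\phi\big(K(t_{r'}-\tfrac12)\big)\right]
$$

has $2H$ hidden units. For large $K$, it equals $\theta^r\cdot z-1/2$ on the decoding event, except with probability at most $1/16$. The total failure probability is below $1/4$. Thus $J=Hn'$ is attainable, which proves (a).

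*Step 4: reading a bit.* Put $L=\min\{H,\lfloor d/5\rfloor\}\asymp d$ and $b=\lfloor\log_2H\rfloor$. Suppose a network has computed a number $\tau$ within $1/4$ of an integer in $[0,2^{bL})$, and has decoded addresses $l\le L$ and $i\le b$. We claim that $2L$ further layers can output bit $i$ of the $l$-th digit of this integer in base $2^b$.

Process the digits from the leading one. At stage $l'$, the current leading digit and all its bits are constant on each of $2^b$ disjoint closed intervals, which contain all possible values of $\tau$. They are therefore affine combinations of the at most $2H$ units $\phi(\tau-t)$, where $t$ ranges over the endpoints. The next layer replaces $\tau$ by $\tau-2^{b(L-l')}\cdot\text{digit}$ and forms

$$
\phi\big(\text{bit}_{i'}+1[l=l']+1[i=i']-2\big),\qquad i'\le b.
$$

These units are added to a running sum, which ends as the required bit. The output is this bit minus $1/2$. Values are carried between layers by $t=\phi(t)-\phi(-t)$.

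*Step 5: storage in the first layer.* Let $s\le bL$ and $n'$ satisfy (7). The inputs consist of data $e_a$ and addresses $(r,l,i)$, where $(l,i)$ ranges over the $s$ lowest bit positions. Store their labels in the bits of the integers $\theta^r_a$. Two layers compute

$$
\tau=\sum_{r'\le H}\phi\big(\phi(\theta^{r'}\cdot z)-K\,1[r\ne r']\big).
$$

For large $K$, with probability greater than $3/4$ all addresses are decoded and $|\tau-\theta_a^r|\le1/4$. Step 4 then gives $J=Hn's$.

If $A<4n_0$, take $s=1$ and $n'=\lfloor A/4\rfloor$. Otherwise take $n'=n_0$ and $s=\min\{bL,\lfloor\log_4(A/n_0)\rfloor\}$. In both cases

$$
J\ge ch\min\{\kappa,nd\ln h\}.
$$

*Step 6: storage in the later layers.* Use five addresses $(a,r,j,l,i)$, with $a,r\le H$, $j,l\le L$ and $i\le b$. Store the labels in the bits of integers $\Theta^j_{ra}\in[0,2^{bL})$. In the $j'$-th of $L$ consecutive layers, add the units

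$$
\phi\Big(\sum_{a'}\Theta^{j'}_{r'a'}1[a=a']-2^{bL}\big(1[r\ne r']+1[j\ne j']\big)\Big),\qquad r'\le H,
$$

to a running sum. On the decoding event the sum ends as $\Theta^j_{ra}$, and Step 4 applies. This gives $J=H^2L^2b\ge cd^2h^2\ln h$.

The networks in Steps 5 and 6 have width at most $20H\le h$ and depth at most $3L+2\le d$, so they can be padded to the given architecture. Applying Step 1 to the larger of the two sets proves (b). □

### 3.3. Comparison to adversarial examples

Norm-based bounds for adversarial perturbations grow with the radius of the attack [18, 19]. The resemblance between (1) and the bounds of [19] led the authors of [6] to suggest that the randomness of the perturbation matters little. For uniform convergence of the classification error, it can be decisive.

Let $n\ge2m$, let $x$ be uniform on $Be_1,\dots,Be_n$, and let $y=1$. Given any radius $\rho$, let $w$ be the sum of the distinct basis vectors seen in the sample, and put

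$$
f(z)=w\cdot z+\rho\|w\|-B/2.
$$

The minimum of $f(x+u)$ over $\|u\|=\rho$ is $B/2$ at every sampled input and $-B/2$ at every other input. So the adversarial training error is zero, while the adversarial test error is at least $1/2$.

Now take $\rho=B\sqrt n$ and draw $u$ uniformly from the same sphere. Then $p_\rho=128$, and Theorem 2.2 bounds the expected gap by $C/\sqrt m$, uniformly over all affine classifiers and in every dimension.

## 4. Conclusion

When the empirical loss is averaged over the noise, additive input noise adds no term to the spectrally-normalized margin bound. Rotation-invariant noise also reduces the input dimension of a network to $n_\nu$, which is at most $3B^2/\sigma^2$ in the Gaussian case. The resulting bounds contain no weight norms, and they are optimal up to constants for the deep networks of Theorem 3.7(b).

Some questions remain. At depth two, our upper and lower bounds on the gap differ by a factor $\sqrt{\ln h}$. The lower bounds use biases and assume $n_\sigma\ge C_0\ln h$. Finally, Lemma 2.1 relies on rotation invariance, and we do not know whether a similar reduction holds for noise with independent non-Gaussian coordinates.
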